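# Partial identifiability of micro total effects in summary causal graphs with latent confounding: the capacity of the front door

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which time series influence one another, but not at which lags. A front-door criterion has been proposed for identifying, from such a graph, the effect of a treatment at one time on an outcome $\gamma$ steps later. This paper asks what the mediator still reveals when the treatment also influences its own future. The effect can then be non-identifiable, even in graphs accepted by that criterion. Bounds are derived for all graphs satisfying the three classical front-door conditions, and sharp bounds for the basic three-series graphs. These bounds are governed by channel coding. For Markov data and an outcome of small risk $p$, the sharp upper bound becomes vacuous abruptly, near the lag $\log(1/p)/J$. The constant $J$ is the mutual information rate between treatment and mediator if the treatment is not confounded with its own past. It is the Shannon capacity of the treatment-to-mediator channel if such confounding is allowed.

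## 1 Introduction

Suppose a clinician asks: "If today's sedative dose is changed, what is the risk of a hypotensive episode in ten days?" The answer is a micro total effect, $\Pr(Y_t=y\mid do(X_{t-\gamma}=x))$. One time point of the treatment is set, and later doses evolve on their own. When dose and blood pressure share unmeasured causes, adjustment is unavailable. The front-door criterion (Pearl, 1995) may still apply if an unconfounded mediator carries the whole effect. In dynamic systems, the knowledge needed for this argument is often available only as a summary causal graph (SCG), which has one vertex per series and no lags.

Work on SCGs has concentrated on point identification. Eichler and Didelez (2010) gave back-door and front-door criteria in the absence of instantaneous relations. Assaad et al. (2024) and Yvernes et al. (2025) studied adjustment without latent confounding, and Ferreira and Assaad (2025) treated effects between entire series. Assaad (2025), from whom the sedation setting is borrowed, proposed an SCG-front-door criterion for micro effects. It adds to the three classical conditions a fourth one, on the loops at the treatment. Outside SCGs, Jahn et al. (2025) showed how to decide identifiability when all lags are known. The longitudinal front-door formula of Sjölander and Bellocco identifies the effect of setting the whole treatment trajectory (see Breum et al., 2025, Theorem 1).

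An effect that is not identifiable can still be bounded (Manski, 1990). For a fixed finite graph, sharp bounds can be found by optimizing over response types (Balke and Pearl, 1997; Duarte et al., 2024), but this does not tell how they behave as the lag grows. Alvarez and Ferrando (2026) obtained sharp bounds for dynamic regimes under contemporaneous confounding only. Ghassami et al. (2023) bounded front-door effects when the mediator is hidden. Information measures have been used to constrain observed distributions (Finkelstein et al., 2021). None of these works bounds micro effects from an SCG.

This paper asks for how many steps a front door remains informative. The answer rests on a correspondence with channel coding. An intervention can switch the later doses to a sequence that the patient would not otherwise receive, and a latent confounder can share that sequence with the outcome mechanism. The mediator transmits the sequence with noise. The outcome can then act as a decoder, whose false-alarm rate is limited by the observed risk $p$. This is a coding problem with $1/p$ messages. The coding tools used below are classical. The contribution is the correspondence, its realization by time-invariant models that reproduce the entire observed distribution, and the resulting sharp bounds and thresholds.

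Section 2 states the problem. Section 3 shows that the SCG-front-door criterion does not ensure identifiability. Section 4 contains the main results, Section 5 examines what a short maximal lag changes, and Section 6 concludes.

## 2 Preliminaries and problem setup

Time ranges over $[t_0,t_{\max}]$. Each observed series has a finite state space with at least two elements. The observed distribution $P$ is strictly positive, and logarithms are natural.

**Definition 1 (Compatible model).** A model consists of acyclic assignments $V_k:=f^V(\mathrm{pa}(V_k),L^V_k)$, where the observed parents lie at times in $[k-\gamma_{\max},k]$ and $L^V_k$ is latent noise. The function $f^V$ does not depend on $k$, and values before $t_0$ are fixed constants. The model is *compatible* with an SCG $\mathcal G^s$ if:

- $f^V$ reads a series $V'$ only when $V'\to V$ is in $\mathcal G^s$;
- two disjoint sets of micro variables have independent noises whenever no bidirected edge or loop of $\mathcal G^s$ joins a series in one set to a series in the other.

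An edge thus permits a dependence without forcing it. Unused arguments and noise coordinates can always be added to make every edge appear. As in Assaad (2025, Definitions 1 and 4), dependent noises may be any distance apart.

Fix distinct series $X,Y$, values $x,y$, and times $t$ and $s=t-\gamma\ge t_0$. Following the same paper, $\gamma\le\gamma_{\max}$ is assumed, except in Section 5.

**Definition 2 (SCG-front-door criterion; Assaad, 2025, Definition 7).** A set of series $\mathbb W$, containing neither $X$ nor $Y$, satisfies the criterion if:

1. every directed path from $X$ to $Y$ meets $\mathbb W$;
2. no back-door path from $X$ to $\mathbb W$ is active;
3. $X$ blocks every back-door path from $\mathbb W$ to $Y$;
4. (a) $X$ lies on no directed cycle; or (b) its only cycle is $X\to X$, and no bidirected edge joins it to an ancestor, itself included; or (c) $\gamma=0$.

Conditions 2 and 3 are used only for collider-free paths. No such back-door path leads from $X$ to $\mathbb W$, and every such back-door path from $\mathbb W$ to $Y$ contains $X$.

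The three SCGs in Figure 1 of that paper are the main examples. Each contains $X\to W\to Y$, $X\leftrightarrow Y$, and the loops $W\to W$, $Y\to Y$ and $Y\leftrightarrow Y$. Each satisfies Conditions 1–3 with $\mathbb W=\{W\}$.

| Graph | Loops at $X$ | Condition 4 when $\gamma\ge1$ |
|---|---|---|
| SCG 1 | $X\leftrightarrow X$ | (a) holds |
| SCG 2 | $X\to X$ | (b) holds |
| SCG 3 | both | fails |

Write $\mathbf X,\mathbf W,\mathbf Y$ for the trajectories of $X,\mathbb W,Y$, and $\mathcal X,\mathcal W,\mathcal Y$ for their state spaces at one time. A star denotes the value under $do(X_s=x)$ with the same noises, and $\mathbf A=\mathbf X^*$. The subscript $>s$ refers to times $s+1,\dots,t$. The intervention changes nothing when $X_s=x$, so

$$\Pr(Y_t=y\mid do(X_s=x))=P(X_s=x,Y_t=y)+P(X_s\ne x)\,\theta,$$

where $\theta=\Pr(Y_t^*=y\mid X_s\neq x)$.

**Definition 3 (Identified set).** The identified set $\Theta$ consists of the values of $\theta$ in all compatible models that generate $P$. Its infimum and supremum are $\underline\theta$ and $\overline\theta$.

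Manski's bounds, which make no use of the mediator, amount to $0\le\theta\le1$.

**Problem 1.** Under Conditions 1–3, determine $\Theta$ and find the lags at which it is appreciably smaller than $[0,1]$.

## 3 Unsuitability of the SCG-front-door criterion when the treatment causes itself

Theorem 1 of Assaad (2025) asserts identifiability whenever Definition 2 holds. This fails under Condition 4(b).

**Proposition 1.** *In SCG 2 with $\gamma=\gamma_{\max}=1$, the total effect is not identifiable.*

*Proof.* Let $G_k,H_k(0),H_k(1)$ be fair bits and $E_k$ be Bernoulli$(0.1)$, all independent, with $G_{t_0-1}=X^1_{t_0-1}=0$. For $b\in\{0,1\}$, define $X_k=(X^1_k,X^2_k)$, $W_k$ and $Y_k$ by

$$X_k:=\big(G_k,\,H_k(X^1_{k-1})\big),\qquad W_k:=X^2_k\oplus E_k,\qquad Y_k:=W_k\oplus H_k(1-G_{k-1})\oplus b .$$

The treatment noises $(G_k,H_k)$ are independent over time, so both models are compatible with SCG 2. Without intervention, the bit $H_k(1-G_{k-1})$ is read only by $Y_k$. Hence the $Y_k$ are independent fair bits, independent of $(\mathbf X,\mathbf W)$. The observed distribution is positive and does not depend on $b$.

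Now set $X_{t-1}=(0,0)$. If $G_{t-1}=0$, then $Y^*_t$ is fair. If $G_{t-1}=1$, then $Y^*_t=E_t\oplus b$. Thus $\Pr(Y^*_t=1)$ is $0.3$ for $b=0$ and $0.7$ for $b=1$. ∎

The obstruction is a hedge on $\{X_{t-1},X_t,Y_t\}$ in the sense of Shpitser and Pearl (2008). The example shows that it survives time invariance and lag-one confounding.

The step that fails in the proof of Assaad (2025) is the identity $\Pr(y\mid do(x))=\sum_f\Pr(f\mid do(x))\Pr(y\mid do(f))$, where $f$ collects the mediators at times $s,\dots,t$. After the intervention, later treatments still confound these mediators with the outcome. This affects the proposed formula even in SCG 1. Take $X_k:=G_k$, $W_k:=X_k\oplus E_k$ and $Y_k:=W_k\oplus G_k\oplus E_k'$, with $E'$ an independent copy of $E$. Then $\Pr(Y_t=1\mid do(X_{t-1}=x))=0.18$, whereas the identity gives $0.5$.

## 4 The partial identifiability of total effects in SCGs with latent confounding

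This section states five lemmas, proved in the appendix, and derives three theorems from them. A map or kernel between trajectories is called *nonanticipating* if, for every $k$, the law of its output up to time $k$ depends only on its input up to time $k$. Put

$$q(\mathbf w\mid\mathbf a)=P(\mathbf W=\mathbf w\mid\mathbf X=\mathbf a).$$

The first lemma says that Conditions 1–3 give a front door between whole trajectories.

**Lemma 1.** *Under Conditions 1–3, every compatible model has independent random elements $U,E$ and nonanticipating maps $\omega(\cdot,E)$, $\eta(\cdot,U)$ such that $\mathbf X$ and $\mathbf A$ are functions of $U$, and*

$$\mathbf W=\omega(\mathbf X,E),\quad \mathbf Y=\eta(\mathbf W,U),\quad \mathbf W^*=\omega(\mathbf A,E),\quad \mathbf Y^*=\eta(\mathbf W^*,U).$$

*The law of $\omega(\mathbf a,E)$ is $q(\cdot\mid\mathbf a)$, and the law of $\eta(\mathbf w,U)$ given $\mathbf X=\mathbf x'$ is $P(\mathbf Y=\cdot\mid\mathbf x',\mathbf w)$. Consequently,*

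$$\theta=\mathbb E\Big[\sum_{\mathbf w}q(\mathbf w\mid\mathbf A)\,\mathbf 1\{\eta_t(\mathbf w,U)=y\}\ \Big|\ X_s\ne x\Big].\tag{1}$$

Cutting a model at time $t$ preserves compatibility and $\theta$. So $t_{\max}=t$ may be assumed whenever a formula or bound for $\theta$ is being derived.

With this convention, Conditions 4(a) and 4(c) each imply that $\mathbf A$ is $\mathbf X$ with coordinate $s$ replaced by $x$. Writing $\mathbf x'_{[x]}$ for this replacement, Lemma 1 gives

$$\Pr(Y_t=y\mid do(X_s=x))=\sum_{\mathbf x',\mathbf w}P(\mathbf x')\,q(\mathbf w\mid\mathbf x'_{[x]})\,P(Y_t=y\mid\mathbf x',\mathbf w).\tag{2}$$

The identifiability claimed in those two cases is therefore correct, with (2) as the formula. In the other cases, the data do not determine how $\mathbf A$ is associated with the response map $\eta(\cdot,U)$. The next definition describes the possible associations.

**Definition 4 (Splitting).** A splitting of $P$ assigns two objects to each $\mathbf x'$ with $x'_s\ne x$. The first is a distribution $\pi_{\mathbf x'}$ on the trajectories $\mathbf a$ with $a_{<s}=x'_{<s}$ and $a_s=x$. The second is a family of nonanticipating kernels $K_{\mathbf x',\mathbf a}$ satisfying

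$$\sum_{\mathbf a}\pi_{\mathbf x'}(\mathbf a)K_{\mathbf x',\mathbf a}(\mathbf y\mid\mathbf w)=P(\mathbf y\mid\mathbf x',\mathbf w).$$

The *value* of the splitting is

$$\sum_{\mathbf x',\mathbf a,\mathbf w}P(\mathbf x'\mid X_s\ne x)\,\pi_{\mathbf x'}(\mathbf a)\,q(\mathbf w\mid\mathbf a)\,K_{\mathbf x',\mathbf a}(Y_t=y\mid\mathbf w).$$

The constraints and the value are linear in $\pi$ and the products $\pi K$. The values therefore form a closed interval, computed by two linear programs of size polynomial in the number of entries of $P$.

The second lemma is an explicit bound, modelled on the converse bounds of channel coding (Polyanskiy et al., 2010).

**Lemma 2.** *Assume Conditions 1–3, $t_{\max}=t$, and $P(Y_t=y\mid\mathbf x',\mathbf w)\le p$ for all $\mathbf x',\mathbf w$. For every distribution $Q$ on $\mathcal W^\gamma$ and every real $h$,*

$$\theta\le e^hp+\Pr\big(q(W^*_{>s}\mid\mathbf A,W^*_{\le s})>e^hQ(W^*_{>s})\ \big|\ X_s\ne x\big).$$

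Intuitively, a rare outcome can be made likely only if the mediator carries about $\log(1/p)$ nats of information on the later treatments. To follow this as $\gamma$ grows, consider the following observed distributions.

**Definition 5 (Markov law).** $P$ is a Markov law if there are strictly positive kernels $\mu,\kappa,\rho$ such that, from fixed initial values and given all preceding variables,

$$X_k\sim\mu(\cdot\mid X_{k-1}),\quad W_k\sim\kappa(\cdot\mid X_k,X_{k-1},W_{k-1}),\quad Y_k\sim\rho(\cdot\mid X_k,W_k,X_{k-1},W_{k-1},Y_{k-1}).$$

The smallest and largest values of $\rho(y\mid\cdot)$ are $p_-$ and $p_+$, and $\delta=(\min\mu)(\min\kappa)$.

These kernels describe the data and carry no causal meaning. They imply $p_-\le P(Y_k=y\mid\mathbf x',\mathbf w)\le p_+$ for all $k$.

For blocks $a\in\mathcal X^n$ and $w\in\mathcal W^n$, and a state $\sigma=(a_0,w_0)$ in $\Sigma=\mathcal X\times\mathcal W$, define the channel

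$$q_\sigma(w\mid a)=\prod_{k=1}^n\kappa(w_k\mid a_k,a_{k-1},w_{k-1}).$$

Let $\pi_x$ be the law of $n$ steps of the chain $\mu$ started from $x$. The block length is $n=\gamma$ unless stated otherwise.

**Lemma 3.** *If a model compatible with SCG 2 generates a Markov law, then $A_{>s}$ has law $\pi_x$ and is independent of $(X_{\le s},W^*_{\le s})$.*

In SCG 2, then, the data fix the input distribution of the channel. The next lemma shows that in SCG 3 they leave it free, and that in both graphs the outcome can implement any decoder.

**Definition 6 (Decoder).** Given an input distribution $\pi$, a *$p$-decoder* is a function $\phi(a,w)\in[0,1]$ with $\sum_a\pi(a)\phi(a,w)=p$ for every $w$. Its *value* on a channel $r$ is $\sum_{a,w}\pi(a)r(w\mid a)\phi(a,w)$. The largest value is $\Phi(r,\pi,p)$, and $\Phi(r,p)=\max_\pi\Phi(r,\pi,p)$.

A function satisfying the constraint with "$\le p$" can be raised to a $p$-decoder by mixing it with the constant $1$, separately for each $w$. Hence $\Phi(r,1/M)$ is the linear program of Matthews (2012, Proposition 13). It is the best probability of transmitting one of $M$ messages over $r$ with a non-signalling code.

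**Lemma 4.** *Let $P$ be a Markov law, $\gamma\ge1$, $\pi$ a distribution on $\mathcal X^\gamma$, and $\phi$ a $p_-$-decoder for $\pi$. Some model compatible with SCG 3 generates $P$ and satisfies, for a distribution $\nu$ on $\Sigma$,*

$$\theta\ge\sum_{\sigma}\nu(\sigma)\sum_{a,w}\pi(a)\,q_\sigma(w\mid a)\,\phi(a,w),$$

*with equality if $p_-=p_+$. If $\pi=\pi_x$, the model can be taken compatible with SCG 2.*

These models do not single out the time $s$. Every time point has its own codeword, and all noises are generated by a time-invariant rule.

The last lemma concerns only the channel. Fix a state $\sigma_0$ whose first coordinate is $x$, and put

$$Q_\pi(w)=\sum_a\pi(a)q_{\sigma_0}(w\mid a),\qquad \iota_\pi(a,w)=\log\frac{q_{\sigma_0}(w\mid a)}{Q_\pi(w)}.$$

The mean of $\iota_\pi$ under $\pi(a)q_{\sigma_0}(w\mid a)$ is the mutual information $I_n(\pi)$. Let $\pi^\star$ maximize it, and let $C_n=I_n(\pi^\star)$.

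**Lemma 5.** *The information rate $I=\lim I_n(\pi_x)/n$ and the capacity $C=\lim C_n/n$ exist. There is a constant $c_0$, depending only on $\mu$ and $\kappa$, such that for all $n\ge1$, $u\ge0$ and $\sigma\in\Sigma$, each of the following events has probability at most $c_0e^{-u^2/(c_0n)}$:*

1. *$|\iota_{\pi_x}(a,w)-nI|>u$, when $a\sim\pi_x$ and $w\sim q_\sigma(\cdot\mid a)$;*
2. *$\iota_{\pi^\star}(a,w)>nC+u$, when $a$ is any fixed block and $w\sim q_\sigma(\cdot\mid a)$;*
3. *$\iota_{\pi^\star}(a,w)<nC-u$, when $\pi^\star(a)>0$ and $w\sim q_\sigma(\cdot\mid a)$.*

This is a quantitative form of standard facts on finite-state channels (Gallager, 1968).

The first theorem bounds the effect for arbitrary data. In SCG 3 it determines the identified set when nothing is known about the lags.

**Theorem 1.** *Under Conditions 1–3, every element of $\Theta$ is the value of a splitting. In SCG 3, if $\gamma_{\max}\ge t_{\max}-t_0$ and some compatible model generates $P$, then $\Theta$ equals the set of values of splittings.*

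*Proof.* Given a model, let $\pi_{\mathbf x'}$ be the law of $\mathbf A$ given $\mathbf X=\mathbf x'$. Let $K_{\mathbf x',\mathbf a}(\cdot\mid\mathbf w)$ be the law of $\eta(\mathbf w,U)$ given $(\mathbf X,\mathbf A)=(\mathbf x',\mathbf a)$, taking any nonanticipating kernel when this event is null. By Lemma 1, this is a splitting with value $\theta$.

Conversely, take a splitting, and keep the mediator mechanism and noises of a model generating $P$. Independently of those noises, draw a trajectory $\mathbf N$ from the observed law of $\mathbf X$. If $N_s\ne x$, draw $\mathbf D\sim\pi_{\mathbf N}$ and put $K=K_{\mathbf N,\mathbf D}$. Otherwise put $\mathbf D=\mathbf N$ and $K(\mathbf y\mid\mathbf w)=P(\mathbf y\mid\mathbf N,\mathbf w)$, which is nonanticipating by Lemma 1.

Define $X_k:=D_k$ if $k>s$ and $X_s\ne N_s$, and $X_k:=N_k$ otherwise. A nonanticipating kernel factorizes as $\prod_kK(y_k\mid y_{<k},w_{\le k})$. Generate $Y_k$ from the $k$th factor with a fresh uniform variable. To make these mechanisms time invariant, let the noise of each $X_k$ and $Y_k$ be its random response table, and let the mechanism look up the parents in that table. SCG 3 allows any dependence among these tables.

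Without intervention, $\mathbf X=\mathbf N$, and the splitting constraint shows that the model generates $P$. Under intervention, $\mathbf A=\mathbf D$, so $\theta$ is the value of the splitting. ∎

The second theorem makes the correspondence with coding exact. It concerns data in which the outcome looks unrelated to everything else.

**Theorem 2.** *Let $P$ be a Markov law with $\kappa=\kappa(w_k\mid x_k)$ and $p_-=p_+=p$. Let $\gamma\ge1$ and $r=\kappa^{\otimes\gamma}$. Then*

$$\Theta=\big[\,1-\Phi(r,\pi_x,1-p),\ \Phi(r,\pi_x,p)\,\big]\quad\text{in SCG 2},$$

$$\Theta=\big[\,1-\Phi(r,1-p),\ \Phi(r,p)\,\big]\quad\text{in SCG 3}.$$

*Proof.* Take a compatible model generating $P$, cut at $t$. For $w\in\mathcal W^\gamma$, put

$$\psi(w)=\sum_{w_{\le s}}q(w_{\le s}\mid A_{\le s})\,\mathbf 1\{\eta_t((w_{\le s},w),U)=y\}\in[0,1].$$

Since $A_{\le s}$ is a function of $\mathbf X$, Lemma 1 gives $\mathbb E[\psi(w)\mid\mathbf X]=p$. Let $\pi$ be the law of $A_{>s}$ given $X_s\ne x$, and put $\phi(a,w)=\mathbb E[\psi(w)\mid A_{>s}=a,X_s\ne x]$. Then $\phi$ is a $p$-decoder, and its value on $r$ is $\theta$ by (1). In SCG 2, Lemma 3 gives $\pi=\pi_x$.

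Conversely, Lemma 4 realizes the value of every such pair $(\pi,\phi)$. These values form an interval, because the constraints and the value are linear in $(\pi,\pi\phi)$. The lower endpoint follows because $\phi\mapsto1-\phi$ exchanges $p$-decoders and $(1-p)$-decoders. ∎

The third theorem locates the lag at which the front door stops being informative, for every Markov law.

**Theorem 3.** *Let $P$ be a Markov law and $1\le\gamma\le\gamma_{\max}$. In SCG 1, $\Theta$ is a single point of $[p_-,p_+]$. Put $J=I$ in SCG 2 and $J=C$ in SCG 3. There is a constant $c$, depending only on $\mu$ and $\kappa$, such that for every $v\ge0$:*

$$\gamma J\le\log(1/p_+)-v\quad\Longrightarrow\quad\overline\theta\le c\,e^{-v/2}+c\,e^{-v^2/(c\gamma)},\tag{3}$$

$$\gamma J\ge\log(1/p_-)+v\quad\Longrightarrow\quad\overline\theta\ge1-c\,e^{-v^2/(c\gamma)}.\tag{4}$$

*Proof.* In SCG 1, a model generating $P$ is obtained by letting $X$ copy a latent chain with kernel $\mu$ and including its last two values in the noise of $Y_k$. In every compatible model $\mathbf A=\mathbf X_{[x]}$. By (1), $\theta$ is then a fixed average of the numbers $P(Y_t=y\mid\mathbf x',\mathbf w)$.

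For the other claims, put $\pi=\pi_x$ in SCG 2 and $\pi=\pi^\star$ in SCG 3.

To prove (3), apply Lemma 2 with $p=p_+$, $Q=Q_\pi$ and $h=\gamma J+v/2+\log(1/\delta)$. The first term is at most $e^{-v/2}/\delta$. Given $(U,W^*_{\le s})$, the block $W^*_{>s}$ has law $q_\sigma(\cdot\mid A_{>s})$ with $\sigma=(x,W_s^*)$. Only the first factor of $q_\sigma$ depends on $\sigma$, so $q_\sigma\le q_{\sigma_0}/\delta$. The event in Lemma 2 therefore implies

$$\iota_\pi(A_{>s},W^*_{>s})>\gamma J+v/2.$$

Given $X_s\ne x$, this has probability at most $c_0e^{-v^2/(4c_0\gamma)}$. In SCG 2 this follows from Lemma 3 and Lemma 5(1), and in SCG 3 from Lemma 5(2).

To prove (4), use the threshold test of Shannon (1957), $\phi_0=\mathbf 1\{\iota_\pi\ge\log(1/p_-)\}$. For every $w$,

$$\sum_a\pi(a)\phi_0(a,w)\le p_-\sum_a\pi(a)e^{\iota_\pi(a,w)}=p_-.$$

So $\phi_0$ can be raised to a $p_-$-decoder. By Lemma 5(1) or 5(3), its value on every $q_\sigma$ is at least $1-c_0e^{-v^2/(c_0\gamma)}$. Lemma 4 supplies a model with $\theta$ at least this large. Take $c=\max(4c_0,1/\delta)$. ∎

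Theorem 3 has two consequences for fixed $\mu,\kappa$ with $J>0$, along any sequence with $\gamma\le\gamma_{\max}$.

- **Rare outcomes.** Let $p_+\to0$ with $p_+/p_-$ bounded, and put $\gamma_c=\log(1/p_+)/J$. Then $\overline\theta\to0$ if $(\gamma-\gamma_c)/\sqrt{\gamma_c}\to-\infty$, and $\overline\theta\to1$ if this ratio tends to $+\infty$.
- **Long lags.** For fixed $\rho$, apply (4) to $y$ and to another outcome value. Then $\overline\theta\to1$ and $\underline\theta\to0$ exponentially fast in $\gamma$, so the sharp bounds converge to Manski's.

As an illustration, return to the sedation study. Suppose doses are independent fair bits and the mediator copies the dose with error probability $0.2$. Suppose also that episodes appear to occur independently of everything, with daily risk $p=\Pr(\mathrm{Bin}(\gamma,\tfrac12)\le d)$.

The indicator that $a$ and $w$ differ in at most $d$ places is a $p$-decoder for the uniform input. It is optimal among all inputs by the Neyman–Pearson lemma, since every $p$-decoder has mean $p$ under $\pi(a)2^{-\gamma}$. Theorem 2 gives $\overline\theta=\Pr(\mathrm{Bin}(\gamma,0.2)\le d)$ in SCGs 2 and 3.

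| $\gamma$ | $d$ | $p$, the value of $\theta$ in SCG 1 | $\overline\theta$ in SCGs 2 and 3 |
|---|---|---|---|
| 10 | 0 | 0.0010 | 0.107 |
| 20 | 3 | 0.0013 | 0.411 |
| 40 | 10 | 0.0011 | 0.839 |

If the high dose is instead given with probability $0.1$, then $I\approx0.073$ and $C\approx0.193$. Ruling out the loop $X\leftrightarrow X$ then multiplies $\gamma_c$ by about $2.65$.

## 5 Towards bounds under a short maximal lag

The models of Lemma 4 use direct effects at lags up to $\gamma$, which an SCG does not exclude. Outside knowledge that all lags are short changes the answer considerably.

**Proposition 2.** *Let $P$ be a Markov law with $\mathcal Y=\{0,1\}$ and $y=1$. Let $m=\gamma_{\max}\ge1$ and $s\ge t_0+m$. In SCGs 2 and 3, for every $\gamma$,*

$$\overline\theta\le p_+\big(m+(\gamma+1)(m+1)|\mathcal W|^{m+1}\big).$$

*Proof.* Condition on $\mathbf X$. For $k\in[s,t]$ and $w\in\mathcal W^{m+1}$, let $S_{k,w}$ be the event that the mechanism of $Y_k$ returns $1$ when its mediator arguments are $w$ and its $m$ previous outcomes are $0$. Extend $w$ to a trajectory $\mathbf w$. On $S_{k,w}$, one of $\eta_{k-m}(\mathbf w,U),\dots,\eta_k(\mathbf w,U)$ equals $1$. By Lemma 1, $S_{k,w}$ has probability at most $(m+1)p_+$.

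Suppose $Y^*_t=1$. Either one of $Y_{s-m},\dots,Y_{s-1}$ equals $1$, which has probability at most $mp_+$, or some $S_{k,w}$ occurs at the first $k\ge s$ with $Y^*_k=1$. A union bound completes the proof. ∎

With a fixed maximal lag, the upper bound thus stays small for all $\gamma=o(1/p_+)$. Without one, it is lost at lags of order $\log(1/p_+)$.

## 6 Conclusion

When a treatment influences its own future, a front door in an SCG need not identify its micro total effects. Theorem 1 bounds these effects under the three classical conditions, and Theorem 2 equates the sharp bounds with a channel coding problem. Theorem 3 shows that the loops at the treatment decide whether the effect is identified, limited by mutual information, or limited by capacity.

The bounds are valid for all SCGs satisfying Conditions 1–3, but sharpness is proved only for the three basic graphs, and the threshold only for first-order Markov laws. Feedback from the mediator to the treatment remains open, as does the exact identified set when $\gamma$ exceeds $\gamma_{\max}$.

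## References

Alvarez, A. and Ferrando, S. E. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

Assaad, C. K. (2025). Towards identifiability of micro total effects in summary causal graphs with latent confounding: extension of the front-door criterion. *TMLR*. arXiv:2406.05805.

Assaad, C. K., Devijver, E., Gaussier, E., Gössler, G. and Meynaoui, A. (2024). Identifiability of total effects from abstractions of time series causal graphs. *UAI*.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.

Breum, M. S., Rytgaard, H. C. W., Martinussen, T. and Gabriel, E. E. (2025). Nonparametric efficient estimation of the longitudinal front-door functional. arXiv:2509.19040.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *JASA* 119.

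Eichler, M. and Didelez, V. (2010). On Granger causality and the effect of interventions in time series. *Lifetime Data Analysis* 16.

Ferreira, S. and Assaad, C. K. (2025). Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. *AAAI*.

Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I. and Spekkens, R. W. (2021). Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*.

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Ghassami, A., Zhang, Y., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Jahn, E., Karnik, K. and Schulman, L. J. (2025). Causal identification in time series models. arXiv:2504.20172.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

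Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* 24.

Matthews, W. (2012). A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via non-signalling codes. *IEEE Transactions on Information Theory* 58. Numbering follows arXiv:1109.5417.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56.

Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.

Shpitser, I. and Pearl, J. (2008). Complete identification methods for the causal hierarchy. *JMLR* 9.

Yvernes, C., Devijver, E. and Gaussier, E. (2025). Complete characterization for adjustment in summary causal graphs of time series. *UAI*.

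## A Appendix

**Proof of Lemma 1.** Allow directed paths of length zero, and define three sets of series:

- $\mathbb T$, the ancestors of $X$;
- $\mathbb M$, the series with a directed path to $\mathbb W$ avoiding $X$;
- $\mathbb O$, the series with a directed path to $Y$ avoiding $\mathbb W$.

Then $X\notin\mathbb M$ and $\mathbb W\cap\mathbb O=\emptyset$. Condition 1 gives $X\notin\mathbb O$.

Consider directed paths $R_1,R_2$ ending at $B_1,B_2$, with $B_1\notin R_2$, whose first vertices coincide or are joined by a bidirected edge. Their vertices support a collider-free back-door path from $B_1$ to $B_2$. Indeed, if the paths meet, join them at the last vertex of $R_1$ lying on $R_2$. Otherwise, use the bidirected edge.

Suppose a vertex of $\mathbb M$ equals, or is joined by a bidirected edge to, a vertex of $\mathbb T$. The observation, with $B_1=X$ and $B_2\in\mathbb W$, contradicts Condition 2. If the same happens with a vertex of $\mathbb O$, take $B_1\in\mathbb W$ and $B_2=Y$. The resulting path avoids $X$, which contradicts Condition 3. Hence the collection $E$ of noises of $\mathbb M$ is independent of the collection $U$ of noises of $\mathbb T\cup\mathbb O$.

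Parents of $\mathbb T$ lie in $\mathbb T$, parents of $\mathbb M$ lie in $\mathbb M\cup\{X\}$, and parents of $\mathbb O$ lie in $\mathbb O\cup\mathbb W$. Recursive substitution therefore expresses $\mathbf X$ and $\mathbf A$ through $U$, and defines the nonanticipating maps $\omega$ and $\eta$. These maps are unchanged by the intervention, because $X\notin\mathbb M\cup\mathbb O$. Independence gives

$$P(\mathbf x',\mathbf w,\mathbf y)=\Pr(\omega(\mathbf x',E)=\mathbf w)\,\Pr(\mathbf X=\mathbf x',\,\eta(\mathbf w,U)=\mathbf y).$$

By positivity, this yields the two stated laws. Conditioning on $U$ gives (1). ∎

**Proof of Lemma 2.** Since $\omega$ is nonanticipating,

$$q(\mathbf w\mid\mathbf A)=q(w_{\le s}\mid A_{\le s})\,q(w_{>s}\mid\mathbf A,w_{\le s}).$$

In (1), the terms whose second factor exceeds $e^hQ(w_{>s})$ contribute at most the probability in the statement. The remaining terms sum to at most

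$$e^h\sum_{\mathbf w}q(w_{\le s}\mid A_{\le s})\,Q(w_{>s})\,\mathbf 1\{\eta_t(\mathbf w,U)=y\}.$$

The weights of the indicators sum to one and are functions of $\mathbf X$. By Lemma 1, the conditional mean of this expression given $\mathbf X$ is at most $e^hp$. ∎

**Proof of Lemma 3.** In SCG 2 the noises $L^X_k$ are mutually independent, and $X$ has no parent series other than itself. By positivity, for every history $x'_{<k}$, the variable $f^X(x'_{<k},L^X_k)$ has law $P(X_k=\cdot\mid x'_{<k})=\mu(\cdot\mid x'_{k-1})$. Apply this successively for $k=s+1,\dots,t$. Given $(L^X_k)_{k\le s}$ and $E$, the block $A_{>s}$ has law $\pi_x$. Both $X_{\le s}$ and $W^*_{\le s}$ are functions of these conditioning variables. ∎

**Proof of Lemma 4.** The first step constructs a treatment mechanism, a chain $\mathbf N$ with kernel $\mu$, and codewords $D^j\in\mathcal X^\gamma$ for $j\ge t_0-\gamma$, such that:

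- the $D^j$ are independent with law $\pi$, and independent of $\mathbf N$;
- without intervention, $\mathbf X=\mathbf N$;
- if $N_s\ne x$, then $A_{>s}=D^s$.

Before $t_0$, both $N$ and $X$ equal the fixed initial value. The construction runs over all times $k\ge t_0$ and is then restricted to $[t_0,t_{\max}]$.

*Treatment in SCG 3.* Draw $\mathbf N$ and the codewords independently. The noise of $X_k$ consists of $N_{k-\gamma},\dots,N_k$ and $D^{k-\gamma},\dots,D^{k-1}$. If $X_j=N_j$ for all $j\in[k-\gamma,k-1]$, put $X_k:=N_k$. Otherwise put $X_k:=D^j_{k-j}$, where $j$ is the first disagreement in that window. Under intervention with $N_s\ne x$, the first disagreement is at $s$ for every $k\in[s+1,t]$. All three properties follow.

*Treatment in SCG 2, with $\pi=\pi_x$.* The mechanism is a random tree code. The noise of $X_k$ is a table $F_k:\mathcal X^\gamma\to\mathcal X$. All entries of all tables are independent, with $F_k(h_1,\dots,h_\gamma)\sim\mu(\cdot\mid h_\gamma)$. Put $X_k:=F_k(X_{k-\gamma},\dots,X_{k-1})$, and let $\mathbf N$ be the resulting trajectory.

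If $j\ge t_0$ and $N_j\ne x$, let $D^j$ be the next $\gamma$ treatments produced under $do(X_j=x)$, and call this branch $j$. For every other $j$, generate $D^j\sim\pi_x$ symbol by symbol from fresh randomness. The last two properties hold by construction.

For the first property, reveal the randomness in time order. The table $F_k$ is read by $\mathbf N$ and by the branches $j\in[k-\gamma,k-1]$, at arguments determined by earlier tables. The argument of branch $j$ first differs from that of $\mathbf N$ at time $j$, so all these arguments are distinct. Given the past, the next symbols of $\mathbf N$ and of all codewords in progress are therefore independent. Each is drawn from $\mu$ given its own previous symbol, which is $x$ at the start of a codeword. This proves the first property.

*Mediator and outcome.* Generate $W_k$ from $\kappa(\cdot\mid X_k,X_{k-1},W_{k-1})$ with fresh noise. The noise of $Y_k$ consists of $D^{k-\gamma}$, $N_{k-1}$, $N_k$ and two fresh uniform variables $\xi_k,\xi_k'$. Put

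$$B_k=\mathbf 1\big\{\xi_k\le\phi\big(D^{k-\gamma},(W_{k-\gamma+1},\dots,W_k)\big)\big\}.$$

If $B_k=1$, set $Y_k:=y$. Otherwise use $\xi'_k$ to draw $Y_k$ from the distribution

$$\frac{\rho(\cdot\mid N_k,W_k,N_{k-1},W_{k-1},Y_{k-1})-p_-\mathbf 1\{\cdot=y\}}{1-p_-}.$$

All lags are at most $\gamma$. The mediator noises are independent of each other and of all other noises. In the SCG 2 construction, the treatment noises are also mutually independent. Each model is thus compatible with its graph.

Without intervention, the pairs $(D^{k-\gamma},\xi_k)$ are independent of each other and of $(\mathbf X,\mathbf W)$. By the decoder constraint, given $(\mathbf X,\mathbf W)$, the $B_k$ are independent Bernoulli$(p_-)$ variables. Hence $Y_k$ has conditional law $\rho$ given $(\mathbf X,\mathbf W,Y_{<k})$, and the model generates $P$.

Under intervention, condition on $N_s\ne x$ and on $\sigma=(x,W^*_s)$. Then $D^s\sim\pi$ and $W^*_{>s}\sim q_\sigma(\cdot\mid D^s)$. So the probability that $B^*_t=1$ is the value of $\phi$ on $q_\sigma$. This event implies $Y^*_t=y$, and is equivalent to it when $p_-=p_+$. Averaging over $\sigma$ completes the proof. ∎

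For the remaining proof, a *$\delta$-chain* is a finite Markov chain $Z_1,\dots,Z_n$, started from $Z_0$ and possibly inhomogeneous, whose transition probabilities are all at least $\delta$. Examples are the output of $q_\sigma(\cdot\mid a)$ and the pair process $(X_k,W_k)$ of a Markov law. Lipschitz constants refer to Hamming distance, and $\ell=2\log(1/\delta)$. The concentration statement below is of the kind proved by Marton (1996).

**Property 1.**

1. *The log-probability of a path of a $\delta$-chain is $\ell$-Lipschitz. The same holds for mixtures of such laws, and for either coordinate process of a chain of pairs.*
2. *If $g$ is $\lambda$-Lipschitz, changing the initial law changes $\mathbb Eg$ by at most $\lambda/\delta$. From a fixed initial state, each tail $\Pr(\pm(g-\mathbb Eg)\ge u)$ is at most $\exp(-u^2\delta^2/(2n\lambda^2))$.*
3. *For each law in (1), changing the initial law changes the entropy by at most $\ell/\delta$.*

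*Proof.* Changing one coordinate affects at most two factors, each in $[\delta,1]$. The resulting bound on ratios is preserved under summation. This proves (1).

Two copies of the chain can be coupled so that they meet at each step with probability at least $\delta$ and then stay together. If they differ at some time, the expected number of disagreements from that time on is at most $1/\delta$. This proves the first claim of (2). It also bounds the increments of the Doob martingale of $g$ by $\lambda/\delta$, and the Azuma–Hoeffding inequality gives the tails.

For (3), let $R,R'$ be the two laws. Use the same coupling, with a common mixture index. Gibbs' inequality and (1) give $H(R)\le-\mathbb E_R\log R'\le H(R')+\ell/\delta$. Now exchange $R$ and $R'$. ∎

**Proof of Lemma 5.** Every $O(1)$ below depends only on $\mu$ and $\kappa$. If $|b_{n+m}-b_n-b_m|\le K$ for all $n,m$, then Fekete's lemma, applied to $b_n+K$ and $b_n-K$, shows that $b=\lim b_n/n$ exists and $|b_n-nb|\le K$.

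*Information rate.* For the pair chain $Z_k=(X_k,W_k)$ started at $\sigma_0$,

$$I_n(\pi_x)=H(X_{1:n})+H(W_{1:n})-H(Z_{1:n}).$$

By Property 1(3), a stationary start changes each entropy by $O(1)$. Under stationarity, each of the three entropy sequences satisfies $0\le H_n+H_m-H_{n+m}\le\log|\Sigma|$. Indeed, the middle quantity is the mutual information of two blocks that are independent given $Z_n$. Hence $I_n(\pi_x)=nI+O(1)$.

*Capacity.* Mutual information is the entropy of the output minus its mean entropy given the input. By Property 1(3), for any input distribution it changes by $O(1)$ when the initial state changes.

Split an input $A$ of length $n+m$ and its output $W$ into blocks $A',A''$ and $W',W''$, and let $Z_n=(A_n,W_n)$. Then

$$I(A;W)=I(A';W')+I(A;W''\mid W').$$

The first term is at most $C_n$. The second satisfies

$$I(A;W''\mid W')\le I(Z_n,A'';W'')\le\log|\Sigma|+I(A'';W''\mid Z_n)\le C_m+O(1).$$

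If $A'$ and $A''$ are independent optimal inputs, the first term equals $C_n$, and the second is at least $I(A'';W''\mid A',W')\ge C_m-O(1)$. Thus $C_{n+m}=C_n+C_m+O(1)$, and so $C_n=nC+O(1)$.

*Concentration.* Changing one pair $(a_k,w_k)$ changes each of $\log q_{\sigma_0}(w\mid a)$ and $\log Q_\pi(w)$ by at most $\ell$. So $\iota_\pi$ is $2\ell$-Lipschitz.

First take $\sigma=\sigma_0$. In case (1), the pairs form a $\delta$-chain and the mean of $\iota_{\pi_x}$ is $nI+O(1)$. In cases (2) and (3), the output is a $\delta$-chain. By the optimality conditions for capacity (Gallager, 1968, Theorem 4.5.1), the mean of $\iota_{\pi^\star}(a,\cdot)$ under $q_{\sigma_0}(\cdot\mid a)$ is at most $C_n$ for every $a$, with equality when $\pi^\star(a)>0$.

Property 1(2) now gives the three bounds. A centering error $K=O(1)$ is absorbed into $c_0$, because $\max(u-K,0)^2\ge u^2/2-K^2$. Finally, $q_\sigma\le q_{\sigma_0}/\delta$ extends the bounds to every $\sigma$ at the cost of a factor $1/\delta$. ∎
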